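# Entropy-Free Label Complexity for Convex Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study active learning of binary labels whose conditional mean belongs to a known convex class. Existing query bounds for general classes multiply a geometric parameter by the metric entropy of the class. We show that convexity makes the entropy unnecessary. On a pool of $m$ instances that can be queried repeatedly, consider finding, with confidence $1-\delta$, the Bayes label of every instance of margin at least $\varepsilon$. Up to a factor $\mathcal O(\ln(m/\delta))$, the worst-case cost of this task equals the worst-case cost of certifying the labels of a target announced in advance. Our algorithm takes polynomial time per query on classes described by linear inequalities. On sufficiently long i.i.d. streams, the worst-case cost of estimating every unqueried margin is a scale-sensitive star number, up to logarithmic factors and a constant factor in the accuracy. As an application, for fixed $d$, convex Lipschitz functions on $[0,1]^d$ are learned uniformly to accuracy $\varepsilon$ with $\widetilde\Theta(\varepsilon^{-2-d/2})$ queries, whereas label-independent sampling needs $\Omega(\varepsilon^{-2-d})$.

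## 1. Introduction

An active learner chooses which labels to observe, from a pool or from a stream, and pays for each of them. When the mean of a label is linear in a $d$-dimensional instance, the cost is well understood. The BBQ algorithm of Cesa-Bianchi, Gentile and Orabona (2009) estimates every unqueried margin to accuracy $\varepsilon$ with $\widetilde{\mathcal O}(d/\varepsilon^2)$ queries, which is optimal up to logarithms. It bounds the bias and variance of each estimate separately, so it pays for the dimension only once.

Algorithms for general classes pay twice. Their bounds multiply a geometric parameter, such as a teaching dimension or a disagreement coefficient, by a measure of the size of the class, such as its metric entropy. For linear functions the product is $d^2/\varepsilon^2$. The corresponding lower bounds do not contain this product.

In this paper we remove the second factor for every *convex* class. Besides balls of linear and kernel functions, this covers monotone functions, convex functions, and mixtures of a dictionary. Such classes need not be symmetric, and the best queries then depend on the unknown target. Hence a rule that ignores the labels, as BBQ does, cannot be optimal in general.

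Our first result concerns a pool of $m$ instances that can be queried repeatedly. Suppose that the target is announced, and that we only need to choose queries that would expose any incorrect label of margin at least $\varepsilon$. Let $\tau$ be the cost of doing so for the worst target. Every learner needs $\Omega(\tau)$ queries, and we give one that uses $\mathcal O(\tau\ln(m/\delta))$ in expectation. If all means lie in $[-\frac12,\frac12]$ and $\delta\le\min\{\frac18,\frac1m\}$, this is optimal up to a universal constant, for every convex class and every pool.

Our second result concerns selective sampling on $T$ i.i.d. instances from an unknown distribution. Here the relevant quantity is a star number $s_\varepsilon$. With high probability, $\mathcal O\big(s_\varepsilon\ln(2/\varepsilon)\ln^2(T/\delta)\big)$ queries suffice to estimate every unqueried mean within $18\varepsilon$. When $T\ge64s_\varepsilon$, accuracy $\varepsilon/3$ requires $\Omega(s_\varepsilon)$ queries for some target and distribution. We also give a classifier whose regret and query bounds hold for all $\varepsilon$ at once. We make no claim about the running time of these stream algorithms.

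Finally, we apply the pool result to multivariate convex regression in the uniform norm. There, choosing queries adaptively halves the contribution of the dimension to the exponent.

### 1.1. Related work and comparison

For noiseless labels, Hegedűs (1995) placed the query complexity of a finite class $F$ between its extended teaching dimension and that dimension times $\log|F|$. Hanneke (2007) extended the approach to noise, and Hanneke and Yang (2015) related distribution-free active learning to the star number. Their upper bounds contain the VC dimension. Our $\tau$ is a fractional, noisy teaching dimension. Quantities of this kind govern sequential design as $\delta\to0$ (Chernoff, 1959; Degenne & Koolen, 2019). For convex classes with means in $[-\frac12,\frac12]$, we show that this regime already holds at $\delta=1/m$, up to constants and in the minimax sense.

For general regression classes, Zhu and Nowak (2022) and Sekhari et al. (2023) bound the number of queries by a disagreement coefficient or an eluder dimension, times a pseudo-dimension or an online regression regret. The latter paper also has a lower bound in terms of the star number of Foster et al. (2021), of which $s_\varepsilon$ is a variant. Disagreement coefficients depend on the distribution, so those bounds and ours are not comparable distribution by distribution. Their regret bounds can also be smaller than ours. Our improvement concerns the worst-case number of queries.

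Convexity is known to help in interactive decision making. Foster et al. (2022) and Chen et al. (2024) replace the entropy of the model class by an entropy of the decision space. Here a decision labels the whole pool, so that factor can still be of order $d$ for linear functions.

Several of our tools are borrowed. Tests against a convex set go back to Le Cam (1973) and Birgé (1983). Entropy-free estimation of one linear functional under a fixed design is due to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Choosing the design and the estimator through a saddle-point problem is the "exploration by optimisation" of Lattimore and Szepesvári (2020). We also use the influence function of Catoni (2012), the leave-one-out argument of Haussler et al. (1994), and the filtering of Cohn et al. (1994). The new step is to make one set of queries serve many separate tests when the design that suits them depends on the unknown target.

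## 2. Preliminaries

Let $F$ be a convex class of functions from a set $\mathcal X$ to $[-1,1]$, whose restriction to each finite set is closed. An unknown target $f\in F$ is fixed. Each query at $x$ returns a fresh label $Y\in\{-1,+1\}$ with mean $f(x)$. The Bayes label of $x$ is $\mathrm{SGN}(f(x))$, and its margin is $|f(x)|$. Throughout, $0<\varepsilon\le1$ and $0<\delta\le\frac18$.

Let $P_a$ be the law of a label with mean $a$. We compare two such laws by their triangular discrimination
$$D(a,b)=\sum_{y}\frac{(P_a(y)-P_b(y))^2}{P_a(y)+P_b(y)}=\frac{2(a-b)^2}{4-(a+b)^2},$$
with $0/0=0$. A *design* is a finitely supported function $\nu:\mathcal X\to[0,\infty)$. Its size is $|\nu|=\sum_x\nu(x)$, and we set
$$D_\nu(f,g)=\sum_x\nu(x)\,D(f(x),g(x)).$$
If $|\nu|=1$, then $\mathbb E_{\nu,f}$ denotes expectation over $x\sim\nu$ and a label with mean $f(x)$.

**Lemma 1** *The following properties hold.*

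1. *$D$ is symmetric and jointly convex, and $\frac12(a-b)^2\le D(a,b)\le2$. In particular, $D_\nu(f,f+\gamma(g-f))\le\gamma D_\nu(f,g)$ for $\gamma\in[0,1]$.*
2. *If $|a|,|b|\le\frac12$, then $D(a,b)\le\frac23(a-b)^2$ and $\mathrm{KL}(P_a\|P_b)\le\frac83D(a,b)$.*
3. $\mathrm{KL}(P_a\|P_{(a+b)/2})\le\frac12D(a,b)$.
4. *If $|\nu|=1$, then, with the maximum taken over functions $\psi(x,y)\in[-1,1]$,*
$$\tfrac12D_\nu(f,g)=\max_\psi\Big(\mathbb E_{\nu,f}\big[\psi-\tfrac12\psi^2\big]-\mathbb E_{\nu,g}\big[\psi+\tfrac12\psi^2\big]\Big).$$
5. *$(1+u+\frac12u^2)(1-u+\frac12u^2)\ge1$ for all real $u$.*

**Proof:** The maximum of $(p-q)u-\frac12(p+q)u^2$ is attained at $u=(p-q)/(p+q)\in[-1,1]$. This gives Property 4, and hence convexity. The divergence bounds follow from $\mathrm{KL}\le\chi^2$. The rest is direct calculation. □

We repeatedly use the minimax theorem: a continuous convex-concave function on a product of compact convex subsets of Euclidean spaces has a saddle point. Our lower bounds rest on the following change of measure. It applies to any randomized learner, and we regard an unlabeled stream as part of the learner's randomness.

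**Lemma 2** *Let $E$ be an event determined by the learner's randomness and observations, with $\mathbb P_f(E)\ge\frac12$ and $\mathbb P_g(E)\le\delta$. Let $Z$ be the sum of $D(f(x),g(x))$ over all queries. Then $\mathbb E_fZ\ge\frac1{128}$. If $|f|,|g|\le\frac12$, then also $\mathbb E_fZ\ge\frac3{16}\ln\frac1{4\delta}$.*

**Proof:** Abort the learner just before any query that would take $Z$ above $\frac1{16}$. Let $P,Q,M$ be the laws of the resulting transcript under $f$, $g$ and $(f+g)/2$. By Property 3 and the chain rule, $\mathrm{KL}(P\|M)$ and $\mathrm{KL}(Q\|M)$ are at most $\frac1{32}$. By Pinsker's inequality, $P$ and $Q$ are within $\frac14$ in total variation.

Under $f$, the event $E$ therefore occurs without an abort with probability at most $\frac38$. Hence $\mathbb P_f(Z>\frac1{16})\ge\frac18$, which gives the first claim.

For the second, data processing shows that the KL divergence between the original transcripts is at least $\frac12\ln\frac1\delta-\ln2$. By Property 2 it is at most $\frac83\mathbb E_fZ$. □

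## 3. A new algorithm for pools

In this section the learner may query any point of a finite pool $X$ any number of times. We identify $F$ with its restriction to $X$.

A *task* is a list of $m$ pairs $(A_i,B_i)$ of closed convex subsets of $F$. The learner must reject one set from each pair. It *errs* if a rejected set contains the target. Empty sets are rejected for free, so we discard the pairs containing one and assume that some pair remains.

Classification is the task with one pair per instance:
$$A_x=\{g\in F:g(x)\le-\varepsilon\},\qquad B_x=\{g\in F:g(x)\ge\varepsilon\}.$$
Predict $+1$ on $x$ if $A_x$ is rejected, and $-1$ otherwise. A learner that does not err then gives the Bayes label to every instance of margin at least $\varepsilon$.

A design $\nu$ is a *certificate* for $f\in F$ if
$$\max\Big\{\min_{g\in A_i}D_\nu(f,g),\ \min_{g\in B_i}D_\nu(f,g)\Big\}\ge1\qquad\text{for all }i.$$
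Let $\tau(f)$ be the smallest size of a certificate, and let $\tau=\sup_{f\in F}\tau(f)$. We assume $\tau<\infty$. Since $D\le2$, we have $\tau\ge\frac12$.

The algorithm keeps no estimate of the target. It only keeps numbers $U_i$ and $V_i$, which measure the evidence against $A_i$ and $B_i$. A *move* is a distribution $\nu$ on $X$ together with functions $\alpha_i,\beta_i:X\times\{-1,+1\}\to[\frac15,5]$ such that
$$\mathbb E_{\nu,g}[\alpha_i]\le1\quad(g\in A_i),\qquad\mathbb E_{\nu,g}[\beta_i]\le1\quad(g\in B_i).\tag{1}$$
Given a probability vector $w$, the *cost* of the move is
$$\max_{f\in F}\ \sum_{i=1}^mw_i\,\mathbb E_{\nu,f}\Big[\frac1{\alpha_i\beta_i}\Big].\tag{2}$$

**Algorithm 1** The pool sampler

> **Parameter:** $\delta$. **Initialization:** $U_i=V_i=1$ for all $i$, and $R=2m/\delta$.
>
> **For** $t=1,2,\dots$
> 1. Set $w_i$ proportional to $1/(U_iV_i)$.
> 2. Find a move whose cost is within $\frac1{2t(t+1)}$ of the minimum.
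> 3. Draw $x\sim\nu$ and query its label $y$.
> 4. For all $i$, multiply $U_i$ by $\alpha_i(x,y)$ and $V_i$ by $\beta_i(x,y)$.
> 5. If $\max\{U_i,V_i\}\ge R$ for all $i$, reject from each pair a set with evidence at least $R$, and stop.

**Theorem 1** *For every convex class, pool and task as above:*

1. *Under every $f\in F$, Algorithm 1 errs with probability at most $\delta$. With probability at least $1-\delta$ it makes at most $\lceil8\tau\ln(2m/\delta)\rceil$ queries, and it makes $\mathcal O(\tau\ln(m/\delta))$ in expectation.*
2. *Any learner that errs with probability at most $\delta$ on all of $F$ makes at least $\tau(f)/128$ queries in expectation under $f$. If all functions in $F$ are bounded by $\frac12$ in absolute value, it makes at least $\frac3{16}\tau(f)\ln\frac1{4\delta}$.*
3. *If $F$ and the sets $A_i,B_i$ are projections of explicitly given rational polytopes, then step $t$ takes time polynomial in $t$ and in the size of their description.*

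The algorithm does not need to know $\tau$. The proof depends on the next lemma. Although different targets need different certificates, a single move makes progress under all of them.

**Lemma 3** *For every $w$ there is a move of cost at most $1-\frac3{8\tau}$.*

**Proof:** We first construct a move for a fixed $f\in F$. Let $\nu$ be a smallest certificate for $f$, normalized to size one. Fix $i$, and suppose that $D_\nu(f,g)\ge1/\tau$ for all $g\in A_i$. The case of $B_i$ is symmetric.

The expression in Property 4 is concave in $\psi$ and affine in $g$. By the minimax theorem, there is a single $\psi$ for which the positive numbers
$$p=\max_{g\in A_i}\mathbb E_{\nu,g}\big[1+\psi+\tfrac12\psi^2\big],\qquad q=\mathbb E_{\nu,f}\big[1-\psi+\tfrac12\psi^2\big]$$
satisfy $p+q\le2-\frac1{2\tau}$. Set $\alpha_i=(1+\psi+\frac12\psi^2)/p$ and $\beta_i=1$. The numerator and denominator of $\alpha_i$ lie in $[\frac12,\frac52]$, so $\alpha_i\in[\frac15,5]$, and (1) holds. Property 5 and $\tau\ge\frac12$ give
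$$\mathbb E_{\nu,f}\Big[\frac1{\alpha_i\beta_i}\Big]\le pq\le\Big(1-\frac1{4\tau}\Big)^2\le1-\frac3{8\tau}.$$

We now remove the dependence on $f$. Use the variables $\nu$, $a_i=\nu\alpha_i$ and $b_i=\nu\beta_i$. In these variables the moves form a compact convex set, and the sum in (2) becomes
$$\sum_iw_i\sum_{x,y}P_{f(x)}(y)\,\frac{\nu(x)^3}{a_i(x,y)\,b_i(x,y)},\tag{3}$$
where terms with $\nu(x)=0$ vanish. Each fraction is the perspective of the convex function $1/(\alpha\beta)$. Thus (3) is continuous, convex in the move, and affine in $f$. Since $F$ is convex, the minimax theorem completes the proof. □

**Proof:** [of Theorem 1] *Part 1.* If $f\in A_i$, then (1) makes $U_i$ a nonnegative supermartingale. It therefore reaches $R$ with probability at most $1/R$. The same holds for $B_i$ and $V_i$, so the error probability is at most $2m/R=\delta$.

To bound the number $N$ of queries, let the updates continue forever. Let $\Phi_t$ be the value of $\sum_i1/(U_iV_i)$ after $t$ steps. By the choice of $w$ and Lemma 3,
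$$\mathbb E[\Phi_t\mid\text{past}]\le\Big(1-\frac3{8\tau}+\frac1{2t(t+1)}\Big)\Phi_{t-1}.$$
Hence $\mathbb E\Phi_n\le2m\,e^{-3n/(8\tau)}$. If $N>n$, then some pair has $U_i,V_i<R$ at step $n$, so $\Phi_n>R^{-2}$. Markov's inequality gives
$$\mathbb P(N>n)\le\delta R^3e^{-3n/(8\tau)},$$
and both bounds on $N$ follow.

*Part 2.* Let $\nu(x)$ be the expected number of queries at $x$ under $f$. In each pair, one of the sets is rejected with $\mathbb P_f$-probability at least $\frac12$. Under any $g$ in that set, the same rejection has probability at most $\delta$. By Lemma 2, $128\nu$ is a certificate for $f$. The second bound follows in the same way.

*Part 3.* Step 2 is a convex program in the variables of (3). Violated constraints in (1), and values and subgradients of (2), are found by linear programming. The fractions in (3) have bounded gradients because $\nu/5\le a_i,b_i\le5\nu$. Within the hyperplane $|\nu|=1$, the feasible set contains a ball of inverse polynomial radius around the move with uniform $\nu$ and $\alpha_i=\beta_i=\frac12$. The ellipsoid method therefore applies (Grötschel et al., 1988). The same two facts allow the solution to be rounded to $\mathcal O(\ln(2tm|X|))$ bits per coordinate. □

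The theorem also covers estimation of all the means. Let $\tau_\varepsilon$ be the supremum over $f\in F$ of the smallest size of a design $\nu$ on $X$ such that
$$D_\nu(f,g)\ge1\quad\text{for all }g\in F\text{ with }\max_{x\in X}|g(x)-f(x)|\ge\varepsilon.\tag{4}$$

**Corollary 1** *With probability $1-\delta$, the target can be estimated within $3\varepsilon/2$ on all of $X$ using $\mathcal O\big(\tau_\varepsilon\ln\frac{|X|}{\varepsilon\delta}\big)$ expected queries. Accuracy $\varepsilon/3$ requires at least $\tau_\varepsilon/128$ expected queries in the worst case.*

**Proof:** For $x\in X$ and integer $k$, take
$$A_{x,k}=\{g:g(x)\le(k-1)\varepsilon\},\qquad B_{x,k}=\{g:g(x)\ge(k+1)\varepsilon\}.$$
At most $2|X|/\varepsilon$ pairs have both sets nonempty. For any $f$, all members of one of the two sets differ from $f$ by at least $\varepsilon$ at $x$. So $\tau\le\tau_\varepsilon$.

The set $A_{x,k}$ is rejected for very negative $k$, and $B_{x,k}$ for very positive $k$. Hence $A_{x,k}$ and $B_{x,k+1}$ are both rejected for some $k$. This confines $f(x)$ to an interval of length $3\varepsilon$.

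For the lower bound, apply Lemma 2 to the event that the output is within $\varepsilon/3$ of $f$ on $X$. □

**Remark 1** *Suppose that $F$ is a union of $M$ closed convex classes. Define $\tau$ for classification as before, but take the supremum over all $f$ in the convex hull of $F$. Split each pair $(A_x,B_x)$ into $M^2$ pairs of convex pieces, and run Algorithm 1 on the hull. Either all pieces of $A_x$ or all pieces of $B_x$ get rejected, so $\mathcal O(\tau\ln(mM/\delta))$ queries suffice. The proof of Part 2 never uses correctness at $f$, so a learner with a fixed budget still needs $\tau/128$ queries. Thus the usual factor $\ln|F|$ can be replaced by the logarithm of the number of convex pieces.*

## 4. Selective sampling on i.i.d. streams

We now let instances $x_1,\dots,x_T$ arrive one at a time, drawn i.i.d. from an unknown distribution $\mu$. At step $t$ the learner predicts a label $\hat y_t$ and may query $x_t$ once. To avoid measurability issues, $\mathcal X$ is countable in this section and the next.

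We write $N_T$ for the number of queries, and $T_\varepsilon=T\mu\{x:|f(x)|<\varepsilon\}$ for the expected number of small margins. The regret against the Bayes classifier is
$$R_T=\mathbb E\sum_{t=1}^T|f(x_t)|\,\mathbf 1\{\hat y_tf(x_t)<0\}.$$

A list $z_1,\dots,z_s$ of instances, with repetitions allowed, is an *$\varepsilon$-star* if there are $f,g_1,\dots,g_s\in F$ such that, for every $i$,
$$|g_i(z_i)-f(z_i)|\ge\varepsilon,\qquad\sum_{j\ne i}D\big(f(z_j),g_i(z_j)\big)\le1.$$
The *star number* $s_\varepsilon$ is the largest length of an $\varepsilon$-star. Given a confidence parameter $L\ge1$, we set
$$G_\varepsilon=16\,L\,s_\varepsilon\ln(2/\varepsilon).$$

Our samplers use the following confidence intervals, which we construct in Section 4.1.

**Lemma 4** *There is a randomized procedure, depending only on $F$ and $L$, that maps a list $S$ of $n\ge0$ labeled instances and a further instance $x$ to an interval $J(S,x)$. For every target $f\in F$:*

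1. *For any fixed instances, $\mathbb P\big(f(x)\notin J(S,x)\big)\le2e^{-L}$.*
2. *If the $n+1$ instances are i.i.d. from any distribution, then for all $\varepsilon$ the length of the interval satisfies*
$$\mathbb E|J(S,x)|\le9\varepsilon\Big(1+\frac{G_\varepsilon}{n+1}\Big).$$

Every call to this procedure uses fresh randomness.

**Algorithm 2** The stream classifier

> **Parameter:** $T$. Set $L=\ln(4T^2)$ and start with empty lists $S_0,S_1,\dots$
>
> **For** each epoch $k=0,1,\dots$ and each step $t=2^k,\dots,2^{k+1}-1$:
> 1. Observe $x_t$ and compute $J(S_j,x_t)$ for all $j<k$.
> 2. If one of these intervals excludes $0$, predict the sign of its points (or $+1$ if it is empty).
> 3. Otherwise predict arbitrarily, query $x_t$, and add it with its label to $S_k$.

**Theorem 2** *Let $K=\lceil\log_2(T+1)\rceil$. On every i.i.d. stream, for every $f\in F$ and for all $\varepsilon$ simultaneously, Algorithm 2 satisfies*
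$$\mathbb E N_T\le4+4T_{36\varepsilon}+KG_\varepsilon,\qquad R_T\le2+36\varepsilon\big(2+2T_{36\varepsilon}+KG_\varepsilon\big).$$

**Proof:** Extend the run to the end of epoch $K-1$. It then has fewer than $2T$ steps.

The instances in $S_j$ are selected without using the labels in $S_j$. So Part 1 of Lemma 4 applies conditionally on the stream, on the earlier lists, and on the randomness used for this selection. Call a step *faulty* if one of its intervals misses $f(x_t)$. At most $2T^2$ intervals are computed, so the expected number of faulty steps is at most $1$.

Say that an instance *reaches level $k$* if its intervals from $S_0,\dots,S_{k-1}$ all contain $0$. Let $\Lambda_k$ be the sum of $|J(S_k,x_t)|$ over the steps of epoch $k+1$ whose instance reaches level $k$.

Condition on the history before epoch $k$, and let $q$ be the probability of reaching level $k$. If $q=0$, then $\Lambda_k=0$. Otherwise the length $n$ of $S_k$ is binomial with parameters $2^k$ and $q$, so $\mathbb E\frac1{n+1}\le\frac1{2^kq}$. Given $n$, the instances of $S_k$ and any later instance reaching level $k$ are i.i.d. By Part 2 of Lemma 4, the conditional mean of $\Lambda_k$ is at most
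$$2^{k+1}q\cdot9\varepsilon\Big(1+\frac{G_\varepsilon}{2^kq}\Big)=18\varepsilon\,(2^kq+G_\varepsilon).$$
Let $\bar N$ be the expected number of queries in the extended run, and let $\Lambda=\sum_{k\le K-2}\mathbb E\Lambda_k$. Summing over the epochs gives
$$\Lambda\le18\varepsilon(\bar N+KG_\varepsilon).\tag{5}$$

Consider a step of epoch $k+1$ that is not faulty. If it is not queried, the prediction is the Bayes label. If it is queried, then $J(S_k,x_t)$ contains both $0$ and $f(x_t)$, so $|f(x_t)|\le|J(S_k,x_t)|$. Counting the first step and the faulty steps separately, we obtain
$$R_T\le2+\Lambda,\qquad\bar N\le2+2T_{36\varepsilon}+\frac\Lambda{36\varepsilon}.$$
Substituting (5) and solving for $\bar N$ proves both claims. □

### 4.1. Construction of the intervals

A *plan* is a list $\pi=(\nu_1,\dots,\nu_n)$ of designs of size one. Executing it means drawing one instance from each $\nu_j$, independently, and querying it. Write $D_\pi=\sum_jD_{\nu_j}$, and define the local width
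$$w_\pi(x,f)=\max\big\{|g(x)-f(x)|:\ g\in F,\ D_\pi(f,g)\le L\big\}.$$

We first tune an interval to a guess $f_0$ of the target. The interval is valid even if the guess is wrong. The important point is that its expected length is bounded by an *affine* function of the target.

**Lemma 5** *For every plan $\pi$, instance $x$ and guess $f_0\in F$, there are an interval $J$ computed from an execution of $\pi$ and an affine function $W$ such that $W(f_0)=8w_\pi(x,f_0)$ and, for all $f\in F$,*
$$\mathbb P_f\big(f(x)\notin J\big)\le2e^{-L},\qquad\mathbb E_f|J|\le W(f).$$
*The function $W$ depends only on the values of $f$ on the support of $\pi$.*

**Proof:** Let $w=w_\pi(x,f_0)$ and $\lambda=w/L$. We claim that
$$|g(x)-f_0(x)|\le w+\lambda D_\pi(g,f_0)\qquad(g\in F).\tag{6}$$
Suppose that the left side is $u>w$. For $v\in(w,u]$, the function $f_0+\frac vu(g-f_0)$ belongs to $F$ and differs from $f_0$ by more than $w$ at $x$. By Property 1, $L<\frac vuD_\pi(g,f_0)$. Letting $v\downarrow w$ gives $u\le\lambda D_\pi(g,f_0)$, which proves (6).

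Fix $\sigma\in\{-1,+1\}$. For functions $\psi_1,\dots,\psi_n$ with values in $[-1,1]$, put
$$a(g)=\sum_j\mathbb E_{\nu_j,g}\big[\psi_j-\tfrac12\psi_j^2\big],\qquad b(g)=\sum_j\mathbb E_{\nu_j,g}\big[\psi_j+\tfrac12\psi_j^2\big].$$
By (6), Property 4 and the minimax theorem, the $\psi_j$ can be chosen so that
$$\sigma g(x)\le\sigma f_0(x)+w+2\lambda\big(a(g)-b(f_0)\big)\qquad(g\in F).\tag{7}$$

Let $H=\sum_j\ln(1+\psi_j+\frac12\psi_j^2)$, where $\psi_j$ is evaluated at the $j$-th observation. Independence and Property 5 give
$$\mathbb E_fe^{H}\le e^{b(f)},\qquad\mathbb E_fe^{-H}\le e^{-a(f)}.\tag{8}$$
Define
$$C_\sigma=\sigma f_0(x)+3w+2\lambda\big(H-b(f_0)\big).$$
By (8), $H\ge a(f)-L$ with probability at least $1-e^{-L}$. On that event, (7) gives $C_\sigma\ge\sigma f(x)$. Hence $J=[-C_{-1},C_{+1}]$ has the required coverage.

Let $c_\sigma(f)$ be the expression for $C_\sigma$ with $H$ replaced by $b(f)$. It is affine in $f$. Since $b\ge a$, (7) gives $c_\sigma(f)\ge\sigma f(x)$. From (8) and $[z]_+\le e^{z-1}$ we get
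$$\mathbb E_f[C_\sigma-c_\sigma(f)]_+\le2\lambda/e\le w.$$
Finally, $|J|\le\sum_\sigma[C_\sigma-\sigma f(x)]_+$. So we may take $W=c_{+1}+c_{-1}+2w$, and then $W(f_0)=8w$. □

Because $W$ is affine, a random guess does almost as well on average as a correct one.

**Lemma 6** *Let $z_1,\dots,z_r$ be instances and let $\rho>0$. Suppose that to each $f_0\in F$ we assign plans $\pi_1,\dots,\pi_r$, all supported on one fixed finite set, such that $\frac1r\sum_iw_{\pi_i}(z_i,f_0)\le\rho$. Then $f_0$ can be drawn from a finitely supported distribution so that the intervals $J_i$ of Lemma 5 satisfy*
$$\frac1r\sum_{i=1}^r\mathbb E_f|J_i|\le9\rho\qquad\text{for every }f\in F.$$

**Proof:** Restrict $F$ to the finitely many instances involved, so that it is compact. Let $\overline W_{f_0}$ be the average of the $r$ affine functions given by Lemma 5. Then $\overline W_{f_0}(f_0)\le8\rho$, so the open sets $\{\overline W_{f_0}<9\rho\}$ cover $F$. A finite subcover gives guesses $f_1,\dots,f_k$ with
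$$\max_{f\in F}\min_j\overline W_{f_j}(f)\le9\rho.$$
By the minimax theorem, some convex combination of the $\overline W_{f_j}$ is at most $9\rho$ on all of $F$. □

**Proof:** [of Lemma 4] Fix $z_1,\dots,z_{n+1}$ and $f_0\in F$. Let $\pi_i$ be the plan that queries each $z_j$ with $j\ne i$ once, and let $w_i=w_{\pi_i}(z_i,f_0)$. For $u\ge\varepsilon$ we bound the size of $I_u=\{i:w_i\ge u\}$.

Each $i\in I_u$ has a witness $g_i$ with $|g_i(z_i)-f_0(z_i)|\ge u$ and $D_{\pi_i}(f_0,g_i)\le L$. Keep each index of $I_u$ independently with probability $\frac1{2L}$. Given that $i$ is kept, the divergence between $f_0$ and $g_i$ on the other kept indices is at most $1$ with probability at least $\frac12$. The kept indices with this property form a $u$-star. Hence $|I_u|\le4Ls_u$.

Next, $s_u\le4\varepsilon s_\varepsilon/u$. Indeed, take a $u$-star centered at $f$ and replace each $g_i$ by $f+\frac\varepsilon u(g_i-f)$. Repeat each instance $k=\lfloor(u/\varepsilon+2)/3\rfloor\ge u/(4\varepsilon)$ times. By Property 1, each divergence sum is now at most $\frac\varepsilon u\big(k+2(k-1)\big)\le1$. So the new list is an $\varepsilon$-star.

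Since $w_i\le2$, these two bounds give
$$\sum_iw_i=\int_0^2|I_u|\,du\le\varepsilon(n+1)+\varepsilon G_\varepsilon.$$

Let $\rho$ be the supremum over $f_0$ of the average of the $w_i$. Then $\rho\le\varepsilon\big(1+\frac{G_\varepsilon}{n+1}\big)$ for every $\varepsilon$. If $\rho=0$, all members of $F$ agree on these instances, and we return the common value at $x$.

Otherwise the procedure is as follows. Put the instances of $S$, together with $x$, in uniformly random order. Draw a guess as in Lemma 6 for the resulting list, and return the interval $J_i$ for the position $i$ of $x$. This interval needs only the labels in $S$. Part 1 follows from Lemma 5. For i.i.d. instances the position of $x$ is uniform given the list, so Part 2 follows from Lemma 6. □

## 5. A parametric guarantee and its optimality

When an accuracy is specified in advance, we can ask for the guarantee of Parametric BBQ and of the KWIK model (Li et al., 2008). We call a sampler *$(\varepsilon,\delta)$-reliable* on a stream if it outputs an estimate of $f(x_t)$ at each unqueried step and, for every $f\in F$, all these estimates are within $\varepsilon$ of the truth with probability at least $1-\delta$.

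**Algorithm 3** The parametric stream sampler

> **Parameters:** $\varepsilon,\delta,T$. Set $L=\ln(2T^2/\delta)$ and $n=\lceil G_\varepsilon\rceil$. Open an empty list.
>
> **For** $t=1,\dots,T$:
> 1. Observe $x_t$ and compute $J(S,x_t)$ for every closed list $S$.
> 2. If one of these intervals has length at most $36\varepsilon$, output its midpoint (or $0$ if it is empty).
> 3. Otherwise query $x_t$ and add it with its label to the open list. If that list now has $n$ elements, close it and open a new one.

**Theorem 3** *Let $F$ be convex with $1\le s_\varepsilon<\infty$.*

1. *Algorithm 3 is $(18\varepsilon,\delta)$-reliable on every fixed sequence of instances.*
2. *On every i.i.d. stream, with probability at least $1-\delta$,*
$$N_T\le n\Big\lceil\log_2\frac T\delta\Big\rceil=\mathcal O\Big(s_\varepsilon\ln\frac2\varepsilon\,\ln^2\frac T\delta\Big).$$
3. *If $T\ge64s_\varepsilon$, there are a distribution and a target under which every $(\varepsilon/3,\frac18)$-reliable sampler has $\mathbb EN_T\ge s_\varepsilon/6144$.*

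**Remark 2** *For a convex class of linear functions on $\mathbb R^d$ we have $s_\varepsilon\le3d/\varepsilon^2$, which recovers the rate of BBQ. Indeed, by Property 1 each point of a star has leverage at least $\varepsilon^2/3$, and the leverages sum to at most $d$.*

*For nondecreasing functions on the line we have $s_\varepsilon=\mathcal O(\varepsilon^{-3})$. To see this, group the points of a star by the sign of $g_i(z_i)-f(z_i)$ and by the value of $f(z_i)$ up to $\varepsilon/2$. In each group, the witness of the leftmost or rightmost point differs from $f$ by at least $\varepsilon/2$ on the whole group. So a group has at most $1+8/\varepsilon^2$ points.*

*This class also shows that Part 2 cannot hold for arbitrary sequences. Let the instances increase and let $f\equiv-1$. A function that jumps to $+1$ at $x_t$ agrees with every earlier label. Hence a reliable sampler of accuracy less than $1$ must query each $x_t$ with probability at least $1-2\delta$.*

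**Proof:** [of Theorem 3] *Part 1.* The labels of a list are not used while it is open. So Part 1 of Lemma 4 applies conditionally on its instances. A union bound over at most $T^2$ intervals gives failure probability at most $2T^2e^{-L}=\delta$.

*Part 2.* Extend the stream indefinitely. Let $q_k$ be the probability that a step is queried, given the first $k$ closed lists and using only those. If some $q_k$ is zero, no further query occurs, and we set the later values to zero.

Given the first $k$ lists, the instances of list $k+1$ are i.i.d. from the law of a queried instance. For a fresh instance with that law, Lemma 4 bounds the expected length of the interval from list $k+1$ by $18\varepsilon$. The length thus exceeds $36\varepsilon$ with probability at most $\frac12$. It follows that $\mathbb Eq_{k+1}\le\frac12\mathbb Eq_k$.

For $K=\lceil\log_2(T/\delta)\rceil$, the probability of a query after list $K$ is closed and by time $T$ is therefore at most $T2^{-K}\le\delta$.

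*Part 3.* Take an $\varepsilon$-star of length $s=s_\varepsilon$, and let $c_{ij}=D(f(z_j),g_i(z_j))$. Every row of this matrix sums to at most $3$. Hence the set $I$ of columns with sum at most $6$ has at least $s/2$ elements. Let the target be $f$, and let $x_t=z_{i_t}$ with the $i_t$ independent and uniform on $I$. We may assume $\mathbb EN_T\le T/8$, since otherwise the claim holds.

Let $E_i$ be the event that, at some unqueried step with $i_t=i$, the estimate is within $\varepsilon/3$ of $f(z_i)$. Reliability gives $\mathbb P_{g_i}(E_i)\le\frac18$.

Under $f$, the expected fraction of steps that are unqueried and accurate is at least $\frac34$. If $n_i$ counts the steps with $i_t=i$, this fraction is at most
$$\frac1{|I|}\sum_{i\in I}\mathbf 1\{E_i\}+\sum_{i\in I}\Big|\frac{n_i}T-\frac1{|I|}\Big|.$$
The second sum has mean at most $\sqrt{|I|/T}\le\frac18$. So the average of $\mathbb P_f(E_i)$ over $I$ is at least $\frac58$. Consequently $\mathbb P_f(E_i)\ge\frac12$ for at least $|I|/4\ge s/8$ indices.

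Apply Lemma 2 to each of these indices and add the inequalities. A query contributes at most $6$ to the total, so $6\,\mathbb EN_T\ge s/1024$. □

The same intervals show that estimation on a pool needs little interaction.

**Theorem 4** *On a pool of $m$ instances, with probability $1-\delta$, the target can be estimated within $9\varepsilon$ everywhere using $K=\lceil\log_2(2m/\delta)\rceil$ batches and $\mathcal O\big((1+\tau_\varepsilon)\ln^2(m/\delta)\big)$ queries in total.*

**Proof:** Set $L=\ln(4mK/\delta)$. Assign to each guess the plan consisting of $\lfloor L\tau_\varepsilon\rfloor+1$ copies of its design in (4), normalized to size one. If that design is zero, use any distribution on $X$. All the local widths at the guess are then at most $\varepsilon$.

In each batch, apply Lemma 6 with $\rho=\varepsilon$ to the instances not yet estimated, executing the common plan once. Estimate by the midpoint each instance whose interval has length at most $18\varepsilon$. In expectation at most half of the instances remain. After $K$ batches, some instance remains with probability at most $\delta/2$. Some interval is invalid with probability at most $2mKe^{-L}=\delta/2$. □

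The number of batches cannot be much smaller. For nondecreasing functions on $m$ points, querying the ends of each level set of height $\varepsilon/2$ shows that $\tau_\varepsilon=\mathcal O(\varepsilon^{-3})$. This class contains $m+1$ noiseless thresholds. For fixed learner randomness, $r$ batches of $N$ queries produce at most $(N+1)^r$ transcripts on these thresholds. So for fixed $\varepsilon<\frac19$, a budget polylogarithmic in $m$ requires $\Omega(\ln m/\ln\ln m)$ batches.

## 6. An application to convex regression

By Corollary 1, a query bound follows from a certificate for a *known* function. We use this to obtain the active rate for convex regression in any fixed dimension. Simchowitz et al. (2018) studied the case $d=1$, where they give finer bounds for individual functions.

**Theorem 5** *Fix $d$. Let $F$ be the class of convex $1$-Lipschitz functions from $[0,1]^d$ to $[-1,1]$, and allow queries anywhere in the cube. For all sufficiently small $\varepsilon$, the target can be estimated uniformly within $\varepsilon$, with probability $1-\delta$, using*
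$$\mathcal O\Big(\varepsilon^{-2-d/2}\ln\frac1{\varepsilon\delta}\Big)$$
*expected queries. Every learner needs $\Omega(\varepsilon^{-2-d/2})$ in the worst case. A learner whose queries do not depend on the labels needs $\Omega(\varepsilon^{-2-d})$. The constants depend only on $d$.*

**Proof:** The certificate adapts the polytope approximations of Dudley (1974) and of Bronshtein and Ivanov (1975). Fix $f\in F$ and let $\eta=\varepsilon/(4d+3)$.

Let $\Gamma$ be the set of pairs $(y,p)$ such that $\|p\|\le1$ and $y$ minimizes $f(x)-p^\top x$ over the cube. The sums $y+p$ form a bounded set. So there are $\mathcal O(\eta^{-d/2})$ pairs $(y_j,p_j)\in\Gamma$ such that each $(y,p)\in\Gamma$ has $\|y+p-y_j-p_j\|\le2\sqrt\eta$ for some $j$. Put $\ell_j(x)=f(y_j)+p_j^\top(x-y_j)$, so that $\ell_j\le f$. For that $j$,
$$\big[f(y)-\ell_j(y)\big]+\big[f(y_j)-f(y)-p^\top(y_j-y)\big]=(p-p_j)^\top(y-y_j)\le\eta.\tag{9}$$
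Both brackets are nonnegative, so each is at most $\eta$.

Every function in $F$ has a subgradient of norm at most $1$ at every point. By (9), the convex bodies $K_j=\{x:f(x)\le\ell_j(x)+\eta\}$ therefore cover the cube. Let $c_j$ be the centroid of $K_j$.

Suppose that $g\in F$ is within $\eta$ of $f$ at all the points $y_j$ and $c_j$. We show that $|g-f|<\varepsilon$ everywhere.

Given $x$, take a subgradient $p$ of $g$ at $x$ with $\|p\|\le1$, a pair $(y,p)\in\Gamma$, and its index $j$. Then
$$g(x)-p^\top x\le g(y_j)-p^\top y_j\le f(y)-p^\top y+2\eta\le f(x)-p^\top x+2\eta.$$
Thus $g\le f+2\eta$.

For the other direction, let $x\in K_j$. A convex body $K\subset\mathbb R^d$ with centroid $0$ satisfies $-K\subseteq dK$ (Schneider, 2014). So $x'=c_j+(c_j-x)/d$ lies in $K_j$. Since $c_j=(x+dx')/(d+1)$, convexity gives
$$g(x)\ge(d+1)g(c_j)-d\,g(x')\ge\ell_j(x)-(4d+1)\eta\ge f(x)-(4d+2)\eta.$$

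Now let $X$ be a grid of $\mathcal O(\eta^{-d})$ points that comes within $\eta/4$ of every point of the cube. Put weight $8/\eta^2$ on the grid point nearest to each $y_j$ and each $c_j$. Any $g\in F$ at distance at least $\varepsilon$ from $f$ differs from it by more than $\eta/2$ at one of these grid points. So (4) holds, and $\tau_\varepsilon=\mathcal O(\varepsilon^{-2-d/2})$. Corollary 1 and nearest-neighbor interpolation give uniform accuracy $2\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/2$ proves the upper bound.

For the first lower bound, let $f(x)=\|x\|^2/(4d)$. Let $g_z$ be the maximum of $f$ and its tangent plane at $z$ raised by $3\varepsilon$. The two functions are at distance $3\varepsilon$, and they agree outside the ball of radius $\sqrt{12d\varepsilon}$ around $z$. By Lemma 2 and Property 2, this ball receives $\Omega(\varepsilon^{-2})$ expected queries under $f$. There are $\Omega(\varepsilon^{-d/2})$ disjoint balls of this kind.

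For the second, let $f_z(x)=\|x-z\|/(2\sqrt d)$ and $g_z=\max\{f_z,3\varepsilon\}$. These are at distance $3\varepsilon$ and agree outside the ball of radius $6\sqrt d\,\varepsilon$ around $z$. That ball must receive $\Omega(\varepsilon^{-2})$ expected queries under $f_z$. If the queries do not depend on the labels, their law is the same for all targets. We can then sum over $\Omega(\varepsilon^{-d})$ disjoint balls. □

## 7. Conclusions and open questions

The dimension enters the bound for BBQ only once, and the same saving is available for every convex class. On pools, worst-case learning costs only a logarithmic factor more than certification. On long i.i.d. streams, the star number determines the worst-case cost of reliable estimation, up to logarithms and a constant factor in the accuracy. In both cases the proof bounds progress by an affine function of the target, and the minimax theorem then removes the need to know the target.

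Several questions remain. Our stream query bounds need i.i.d. instances, and we have not determined the optimal bound for a general convex class on arbitrary sequences. Our lower bounds concern guarantees that hold on every instance, so they do not characterize the cost of a small average excess risk. Finally, we have not given an efficient implementation of the intervals in Lemma 4.
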